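# Componentwise Rank of Singular Kernel Matrices for Arbitrary Particle Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrices generated between two arbitrary disjoint finite sets in $\mathbb R^d$ by an asymptotically smooth kernel whose modulus is comparable to $|x-y|^{-\alpha}$, $\alpha>0$. We ask for the least rank that reproduces every entry to relative accuracy $\delta\le 1/2$. We show that this rank equals an explicit capacity of the configuration, up to powers of $\log(2/\delta)$ and constants depending on $d$ and the kernel. No lost factor depends on the number or the positions of the particles. For hypercubes sharing a $d'$-dimensional face, the best far-field subdivision is optimal in this sense for all configurations exactly when $2\alpha>d'$. At fixed $\delta$, we find the order of the rank for grids and for uniformly random particles, for all $d,d',\alpha$. For the three-dimensional Coulomb kernel on face-sharing cubes with $n$ particles each, it is $n^{2/3}/\log n$ on a grid and $(n/\log n)^{2/3}$, in expectation, for random particles.

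**Keywords:** Numerical rank, Componentwise error, Hierarchical matrices, Weak admissibility, Capacity, Random particles.

**AMS Subject Classifications:** 65F55, 31C20, 60D05.

## 1 Introduction

Integral equations and $n$-body problems lead to dense matrices whose entries are values of a singular kernel. Fast multipole methods [9] and hierarchical matrices make them tractable by replacing blocks with matrices of low rank. Under weak admissibility [10, 11], blocks that couple touching clusters are compressed too, and their ranks govern the cost.

Singh and Ambikasaran [16] raised the problem of estimating these ranks for an **arbitrary distribution of particles**. They model arbitrariness by uniform random sampling and count the terms in one fixed hierarchical approximation. This gives an upper bound, which leads to a further question:

> *For a given set of particles, with no assumption on their positions, which geometric quantity determines the rank? Is it the size of the best hierarchical subdivision?*

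The error criterion matters here. If one source–target pair is sufficiently close compared with all others, the numerical rank relative to the spectral or the maximum norm is one, wherever the other particles lie. We therefore require a small **relative error in every entry**. Far-field expansions already deliver this accuracy for the kernels we treat. For a positive kernel, it amounts to computing the potential of every nonnegative charge vector to that relative accuracy at every target.

### Existing Work vs. Our Approach

Hackbusch, Khoromskij and Kriemann [10] studied adjacent intervals. Khan, Kandappan and Ambikasaran [11] treated grids in hypercubes sharing a $d'$-dimensional face. Singh and Ambikasaran [16] obtained expected upper bounds $O(\log n)$ for $d'=0$ and $O(n^{d'/d})$ for $d'\ge1$ with uniformly random particles. Both [11] and [16] measure the error in the maximum norm.

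The closest two-sided result we know is due to Moussa [13]. For $1/(x-y)$ on separated compact subsets of the real line, he proved that the optimal componentwise error is a Zolotarev number. That result, like the singular value bounds in [4], uses the rational structure of the Cauchy kernel.

In general dimension, random projections give entrywise approximations with absolute error bounds and a factor $\log n$ in the rank [3, 7]. Lower bounds for perturbations of the identity start from a trace inequality [2].

We show that, at fixed tolerance, this trace inequality is sharp up to a constant once it is applied to a suitable rescaled submatrix. The matching construction lets the expansions of different cubes share coordinates. It does so through DeVore's nearly orthogonal vectors [8], placed at many scales at once. To our knowledge, no characterization for arbitrary particles was known for this class of kernels.

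### Highlights of the Article

All results concern kernels satisfying (2.1) below and the componentwise criterion.

- **Arbitrary particles.** Theorem 3.1 determines the rank of every configuration up to constants and powers of $\log(2/\delta)$.
- **Optimality of subdivision.** Theorem 3.2 shows that the best far-field subdivision attains the rank, up to such factors, when $2\alpha>d'$ or when $\delta$ is small in terms of the configuration.
- **Exact growth.** Theorem 3.3 gives the order of the rank at fixed $\delta$. When $2\alpha\le d'$, it is smaller than $n^{d'/d}$, and random particles need a higher order than grids.
- **Concentration.** Theorem 3.4 controls the rank at fixed $\delta$ for independent particles with arbitrary laws.

Our upper bounds also hold for the maximum-norm criterion of [11, 16]. Our lower bounds are not claimed for that weaker criterion. The logarithmic kernel is not covered.

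### Outline of the Article

Section 2 fixes the definitions, and Section 3 states the theorems. Section 4 develops the constructions used in the proofs, which are completed in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Some Notations and Definitions

Distances and diameters in $\mathbb R^d$ use the maximum norm $|\cdot|$. The targets $X$ and the sources $Y$ are disjoint, nonempty, finite subsets of an open convex set $\Omega$.

**Kernel function.** The complex-valued kernel $\mathcal K$ is smooth off the diagonal of $\Omega\times\Omega$. We assume that there are $\alpha>0$ and $A\ge1$ such that, for $x\ne y$ and all multi-indices $\beta$,

$$
|\mathcal K(x,y)|\ge \frac{1}{A|x-y|^{\alpha}},\qquad
|\partial_x^\beta\mathcal K(x,y)|,\ |\partial_y^\beta\mathcal K(x,y)|\le \frac{A^{1+|\beta|_1}\beta!}{|x-y|^{\alpha+|\beta|_1}}. \tag{2.1}
$$

With $r=\|x-y\|_2$, Cauchy's estimates give (2.1) for $r^{-\alpha}$ on $\mathbb R^d$, and for $e^{ir}/r$ and $e^{-r}/r$ on bounded sets. The kernel matrix is $K=(\mathcal K(x,y))_{x\in X,y\in Y}$.

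Constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,A$, unless a subscript says otherwise. We put $q=2^{-\alpha}$ and $\ell=\log_2(2/\delta)$.

**Definition 2.1 (Componentwise rank).**
$$\rho_\delta=\min\{\operatorname{rank}\tilde K:\ |\tilde K(x,y)-K(x,y)|\le\delta|K(x,y)|\text{ on }X\times Y\}.$$

**Cubes.** A cube is a half-open dyadic cube $Q$, with side $h_Q$, dyadic parent $\hat Q$, and concentric half-open dilates $3Q$ and $7Q$. It *separates* two points if it contains one and the other lies outside $3Q$. A family separates them if one of its members does.

Let $Q_{xy}$ be the largest cube containing $x$ with $y\notin3Q_{xy}$. Then

$$h_{Q_{xy}}<|x-y|<4h_{Q_{xy}},\qquad y\in3\hat Q_{xy}\subset7Q_{xy}. \tag{2.2}$$

Since adjacency of equal cubes is symmetric and passes to their parents,

$$\text{a cube containing $x$ or $y$ separates them if and only if its side is at most } h_{Q_{xy}}. \tag{2.3}$$

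**Potentials.** For a nonnegative square-summable function $g$ on cubes, put
$$\|g\|^2=\sum_Pg(P)^2,\qquad Ug(Q)=\sum_{P\supseteq Q}(h_Q/h_P)^\alpha g(P).$$

**Definition 2.2 (Cut number and capacity).** The *cut number* $\tau$ is the least size of a family of cubes separating all pairs in $X\times Y$. For $0<\delta\le1$, call $(G,g)$ *admissible* if $G$ is a finite family of cubes and $Ug(Q_{xy})\ge1/\delta$ for every pair not separated by $G$. The *capacity* is
$$\mathcal C_\delta=\inf\{\#G+\|g\|^2:\ (G,g)\text{ admissible}\}.$$

The term $\|g\|^2$ is modeled on the capacities of potential theory [1]. Taking $g=0$, or rescaling $g$, gives $\mathcal C_1\le\mathcal C_\delta\le\min(\tau,\delta^{-2}\mathcal C_1)$.

**Definition 2.3 (Dominance number).** A family of pairs $(x_i,y_i)\in X\times Y$ is *dominant* if there are $w_i>0$ with
$$\sum_{j\ne i}w_j|x_i-y_j|^{-2\alpha}<w_i|x_i-y_i|^{-2\alpha}\qquad\text{for all }i.$$
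The largest size of a dominant family is $\Gamma$.

**Neighboring hypercubes.** For $0\le d'<d$, we speak of a *$d'$-interaction* when $X\subset(0,1)^{d'}\times(-1,0)^{d-d'}$ and $Y\subset(0,1)^d$. Both hypercubes are then assumed to lie in $\Omega$.

### 2.2 Kernel Matrix Approximation

The next three lemmas are standard. We include proofs of the forms we need.

**Lemma 2.1 (Far field).** There is an integer $1\le p\lesssim\ell^d$ with the following property. For every cube $Q$ there are vectors $\phi_Q(x),\psi_Q(y)\in\mathbb C^p$, of Euclidean norm $\lesssim h_Q^{-\alpha/2}$, such that
$$|K(x,y)-\phi_Q(x)^T\psi_Q(y)|\le\tfrac\delta2|K(x,y)|\qquad(x\in X\cap Q,\ y\in Y\setminus3Q).$$
The same holds with sources and targets exchanged.

*Proof.* Write $h=h_Q$. Split $Q$ into $\lceil4A\rceil^d$ equal parts, each with its own block of coordinates. In a part meeting $X$, choose a target $c$ and expand in $x$ about $c$ to total degree less than $k$.

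The segment $[c,x]$ is at distance at least $\max(h,|x-y|/2)$ from $y$. The remainder is therefore $\lesssim(k+1)^d4^{-k}|x-y|^{-\alpha}$, and some $k\lesssim\ell$ suffices. The term with index $\beta$ is the product of
$$h^{-\alpha/2}\big(2A(x-c)/h\big)^\beta\quad\text{and}\quad h^{\alpha/2}(h/2A)^{|\beta|_1}\,\partial_x^\beta\mathcal K(c,y)/\beta!.$$
Both factors have modulus at most $A2^{-|\beta|_1}h^{-\alpha/2}$, which gives the norm bounds. ∎

**Lemma 2.2 (Trace inequality; compare [2]).** Every square matrix satisfies $(\sum_i|M_{ii}|)^2\le\operatorname{rank}(M)\|M\|_F^2$.

*Proof.* The sum $\sum_i|M_{ii}|$ is at most the sum of the singular values. Apply Cauchy–Schwarz to the latter. ∎

**Lemma 2.3 (Thinning).** Let $\Lambda$ be a nonnegative square matrix, $u_i\in[0,1]$ and $\lambda>0$. There is an index set $I$ such that $\sum_{j\in I\setminus\{i\}}\Lambda_{ij}<\lambda$ for all $i\in I$, and
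$$\#I\ge\sum_iu_i-\lambda^{-1}\sum_{i\ne j}u_iu_j\Lambda_{ij}.$$
If $\sum_{i\ne j}u_iu_j\Lambda_{ij}\le L\lambda\sum_iu_i$ with $L\ge1$, a set with these row sums can be found with $\#I\ge\sum_iu_i/(4L)$.

*Proof.* Select the indices independently with probabilities $u_i$, and delete those whose row sum is too large. Markov's inequality bounds the expected number of deletions. For the last assertion, use $u/(2L)$ in place of $u$. ∎

## 3 Main Results

Throughout, (2.1) holds and $0<\delta\le1/2$. The proofs are in Section 5.

**Theorem 3.1 (Rank for Arbitrary Particles).** For all $X$ and $Y$:

1. $\ell^{-1-d^2/\alpha}\,\mathcal C_\delta\ \lesssim\ \rho_\delta\ \lesssim\ \ell^d\,\mathcal C_\delta$.
2. $\Gamma\asymp\mathcal C_1$, and $\Gamma\lesssim\rho_\delta\lesssim\delta^{-2}\ell^d\,\Gamma$.

The next theorem gives conditions under which cubes alone suffice.

**Theorem 3.2 (Optimality of Far-Field Subdivision).**

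1. For every $d'$-interaction with $2\alpha>d'$, and for every configuration if $2\alpha>d$, we have $\tau\lesssim\rho_\delta\lesssim\ell^d\tau$.
2. For every configuration and every $\alpha$, if $\delta^2\tau\le1-4^{-\alpha}$, then $\mathcal C_\delta=\tau$.

We now evaluate the rank in the models of [11] and [16]. In the *grid model*, each hypercube is divided into $n=N^d$ equal cells, whose centers are the particles. In the *random model*, each hypercube contains $n$ uniform particles, all independent.

**Theorem 3.3 (Expected Rank Growth).** Consider a $d'$-interaction with $n\ge2$. Up to constants depending on $d,\alpha,A,\delta$, the rank has the following orders.

| Interaction | Grid: $\rho_\delta$ | Random: $\mathbb E\rho_\delta$ |
|---|---|---|
| $d'=0$ | $\log n$ | $\log n$ |
| $0<d'<2\alpha$ | $n^{d'/d}$ | $n^{d'/d}$ |
| $d'=2\alpha$ | $n^{d'/d}/\log n$ | $n^{d'/d}/(\log n)^{1-d'/(2d)}$ |
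| $d'>2\alpha$ | $n^{2\alpha/d}$ | $n^{4\alpha/(2d-d'+2\alpha)}$ |

The kernels $1/r$ and $e^{ir}/r$ on face-sharing cubes in three dimensions belong to the third row.

**Theorem 3.4 (Variance and Concentration).** Let the particles be independent, with arbitrary and possibly different laws on $\Omega$, such that $X\cap Y=\varnothing$ almost surely. Then $\operatorname{Var}\Gamma\le2\,\mathbb E\Gamma$. Consequently, with probability at least $1-8/\mathbb E\Gamma$,
$$\rho_\delta\asymp_\delta\mathbb E\Gamma\asymp_\delta\mathbb E\rho_\delta .$$

**Remark 3.1.** The occupied far-field cubes of [16], together with a tiny cube around each remaining source, separate all pairs. Hence $\tau$ is at most the quantity $\mathcal R$ of that paper. The gap can be large. For sources $2^{-1},\dots,2^{-n}$ and targets in $(-1,-1/2)$, $\tau$ is bounded, while $\mathcal R\ge n-O(\log n)$.

**Remark 3.2.** The number $\tau$ does not depend on $\alpha$. Using Theorems 3.2 and 3.3 with a large $\alpha$ shows that $\tau\asymp n^{d'/d}$ on grids when $d'\ge1$. Thus the condition $2\alpha>d'$ in Theorem 3.2 is sharp. The savings below this threshold are asymptotic: by Theorem 3.2(2), they appear only once $\tau$ is at least of order $\delta^{-2}$.

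## 4 Fundamental Framework

Two cubes $Q,Q'$ of equal side are *neighbors* if $Q'\subset7Q$. A cube has $7^d$ neighbors, itself included, and parents of neighbors are neighbors. Let $Sg(P)$ be the sum of $g$ over the neighbors of $P$. Then

$$\|Sg\|\le7^d\|g\|,\qquad USg(Q')\ge Ug(Q)\quad\text{for neighbors }Q,Q'. \tag{4.1}$$

A finite family $B$ of cubes is a forest under inclusion. Joining each non-leaf to one of its children splits $B$ into *chains* $Q_1\subset\dots\subset Q_w$, one for each leaf. The *span* of a chain consists of all cubes $P$ with $Q_1\subseteq P\subseteq Q_w$. Different chains have disjoint spans, because the smallest member of $B$ containing such a $P$ belongs to the chain.

### 4.1 Low-Rank Matrix Construction

**Lemma 4.1.** For every finite family $G$ of cubes there is a matrix $K^G$ of rank at most $2p\,\#G$ that approximates $K$ with relative error at most $\delta/2$ on the pairs separated by $G$, and vanishes on the other pairs.

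*Proof.* By Lemma 2.1, it suffices to partition the separated pairs into at most two far-field product sets for each $Q\in G$.

Call a pair *of the first kind* if a member of $G$ containing $x$ separates it. Assign it to the largest such member $Q$. For $x\in Q$, this assignment means that $y\notin3Q$, and that $y\in3P$ for every $P\in G$ with $P\supsetneq Q$. These conditions do not involve $x$, so they define a product set.

Assign each remaining separated pair to the largest member $Q$ separating it. This cube contains $y$. For fixed $x\notin3Q$, the cube $Q_{xy}$ is the same for all $y\in Q$. By (2.3), it determines whether the pair is of the first kind, and which cubes containing $Q$ separate it. So these pairs also form a product set. ∎

The next lemma turns a potential into nearly orthogonal vectors in few dimensions.

**Lemma 4.2.** Suppose $f=Ug\ge1$ on a finite family $B$ of cubes, and let $0<\eta\le1$. There are real unit vectors $v_Q$, $Q\in B$, in dimension $\lesssim\eta^{-2}\|g\|^2$, such that for $Q\ne Q'$
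$$|\langle v_Q,v_{Q'}\rangle|\lesssim\frac{\eta}{\sqrt{f(Q)f(Q')}}\,\frac{(h_Qh_{Q'})^{\alpha/2}}{\operatorname{diam}(Q\cup Q')^\alpha}.$$

*Proof.* Put $\gamma=(1-\sqrt q)/2$. Say that $P\supseteq Q$ *serves* $Q\in B$ if $g(P)\ge\gamma(h_P/h_Q)^{\alpha/2}$. The other cubes contribute at most $\gamma\sum_{t\ge0}q^{t/2}=1/2$ to $f(Q)$. So the serving cubes contribute an amount $f'(Q)\ge f(Q)/2$.

Fix a cube $P$ that serves some member of $B$. Then $L=g(P)/\gamma\ge1$, and $P$ serves at most $2L^{2d/\alpha}$ cubes. Let $k=\lceil2d/\alpha\rceil$, and choose a prime $s\in[2L/\eta,4L/\eta]$. There are $s^{k+1}\ge2L^k$ polynomials of degree at most $k$ over $\mathbb F_s$. Give a different one to each served cube $Q$.

As in [8], let $e_{P,Q}\in\mathbb R^{s^2}$ be $s^{-1/2}$ times the indicator of the graph of this polynomial. These are unit vectors. Distinct polynomials agree at no more than $k$ points, so the mutual inner products lie between $0$ and $k/s\lesssim\eta/g(P)$.

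In the orthogonal sum of these spaces, define
$$v_Q=\sum_{P\text{ serves }Q}\left(\frac{(h_Q/h_P)^\alpha g(P)}{f'(Q)}\right)^{1/2}e_{P,Q}.$$
Each $v_Q$ is a unit vector, and the total dimension is $\lesssim\eta^{-2}\|g\|^2$. In an inner product the factors $g(P)$ cancel:
$$|\langle v_Q,v_{Q'}\rangle|\lesssim\frac{\eta\,(h_Qh_{Q'})^{\alpha/2}}{\sqrt{f(Q)f(Q')}}\sum_{P\supseteq Q\cup Q'}h_P^{-\alpha}.$$
Summing the geometric series finishes the proof. ∎

A particle can take part in expansions at arbitrarily many scales. The following lemma keeps the resulting errors summable.

**Lemma 4.3.** Suppose $Ug\ge1$ on a finite family $B$ of cubes. There is $B_0\subseteq B$ with $\#B_0\lesssim\|g\|^2$ such that
$$\sum_{Q\in B\setminus B_0,\ z\in Q}Ug(Q)^{-1/2}\lesssim1\qquad\text{for every }z\in\mathbb R^d.$$

*Proof.* The *height* of $Q\in B$ is the number of cubes in a longest strictly decreasing sequence in $B$ starting at $Q$. Join each non-leaf to a child of greatest height. In each resulting chain $Q_1\subset\dots\subset Q_w$, the cube $Q_k$ has height $k$.

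Fix a chain, and write $g=g'+g''$, where $g'$ is the restriction of $g$ to its span. Along the span, $Ug'$ is a convolution with $(q^t)_{t\ge0}$. Young's inequality gives
$$\sum_kUg'(Q_k)^2\le(1-q)^{-2}\|g'\|^2 .$$
Also, $Ug''(Q_k)$ is proportional to $h_{Q_k}^\alpha$, so $Ug''(Q_{k+1})\ge q^{-1}Ug''(Q_k)$.

The indices with $Ug''(Q_k)<1/2$ thus form an initial segment $1,\dots,k_0$, possibly empty. On it $Ug'(Q_k)>1/2$, so $k_0\lesssim\|g'\|^2$. Put the cubes with $k\le2k_0$ into $B_0$. For $k>2k_0$,
$$Ug(Q_k)\ge\tfrac12q^{-(k-k_0-1)}\ge\tfrac12q^{-(k-1)/2}.$$

Since the spans are disjoint, $\#B_0\lesssim\|g\|^2$. The members of $B$ containing $z$ have distinct heights, so the required sum is bounded by a geometric series. ∎

### 4.2 Families of Source–Target Pairs

For a family of pairs $(x_i,y_i)$, put $h_i=|x_i-y_i|$, $D_{ij}=\operatorname{diam}\{x_i,y_i,x_j,y_j\}$, and
$$Z_{ij}=\frac{(h_ih_j)^\alpha}{D_{ij}^{2\alpha}},\qquad T_{ij}=\frac{(h_ih_j)^\alpha}{|x_i-y_j|^{2\alpha}}.$$
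Writing $w_i=h_i^\alpha t_i$, dominance becomes

$$\sum_{j\ne i}T_{ij}\,t_j/t_i<1\qquad\text{for all }i. \tag{4.2}$$

We first compare $Z$ with a dyadic energy, in the manner of [5].

**Lemma 4.4.** In any translate of the dyadic grid, let $Q_i\ni x_i$ be cubes with $h_i/4\le h_{Q_i}\le16h_i$. Put $\xi_i(P)=(h_{Q_i}/h_P)^\alpha$ for $P\supseteq Q_i$, and $\xi_i(P)=0$ otherwise. For all $u_i\ge0$,
$$\sum_{i,j}u_iu_jZ_{ij}\asymp\Big\|\sum_iu_i\xi_i\Big\|^2 .$$

*Proof.* A cube containing $Q_i$ and $Q_j$ has side at least $D_{ij}/9$, so $\langle\xi_i,\xi_j\rangle\lesssim Z_{ij}$. Conversely, the ancestors of $Q_i$ and $Q_j$ with side in $[16D_{ij},32D_{ij})$ are neighbors. Hence $Z_{ij}\lesssim\langle\xi_i,S\xi_j\rangle$. Sum these inequalities and use (4.1). ∎

Call a family *spread* if
$$\operatorname{dist}(\{x_i,y_i\},\{x_j,y_j\})>20\min(h_i,h_j)\qquad(i\ne j).$$
Call it *boxed* if, in addition, one translate of the dyadic grid has cubes $R_i$ with $8h_i\le h_{R_i}<16h_i$ such that $x_i$ and $y_i$ are at distance at least $h_i$ from the complement of $R_i$. The boxes are distinct because the family is spread. Moreover, $R_j\subsetneq R_i$ implies $h_j<h_i$.

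**Lemma 4.5.** For $0<\delta\le1$ there is a boxed family $I$ with $\#I\gtrsim\mathcal C_\delta$ and $\sum_{j\in I}Z_{ij}\le2\delta^{-2}$ for all $i\in I$.

*Proof.* Run through $X\times Y$ in order of nondecreasing $|x-y|$, keeping a pair whenever the family stays spread. Every pair $(x,y)$ then has a kept pair $i$ with

$$h_i\le|x-y|,\qquad\min(|x-x_i|,|y-x_i|)\le21h_i. \tag{4.3}$$

Use $Q_i=Q_{x_iy_i}$ in Lemma 4.4. Choose $u_i\in[0,1]$ to maximize
$$\sum_iu_i-\frac{\delta^2}2\Big\|\sum_iu_i\xi_i\Big\|^2,$$
and put $m=\sum_iu_i$ and $g=\delta\sum_iu_i\xi_i$. The partial derivative in $u_i$ is $1-\delta Ug(Q_i)$. Hence $\delta Ug(Q_i)\ge1$ if $u_i<1$, and $\delta Ug(Q_i)\le1$ if $u_i>0$. In particular,
$$\|g\|^2=\delta\sum_iu_iUg(Q_i)\le m .$$

*We claim that $\mathcal C_\delta\lesssim m$.* Mark the cubes $Q_i$ with $u_i=1$ and the cubes $P$ with $g(P)\ge(1-q)/2$. For each marked cube $P$, put into $G$ all cubes of side $h_P/4$ within distance $84h_P$ of $P$. Then $\#G\lesssim m$.

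Let $(x,y)$ be a pair not separated by $G$, and take $i$ as in (4.3). No cube $P\supseteq Q_i$ with $h_P\le|x-y|$ is marked. Otherwise $x$ or $y$ would lie in a member of $G$ of side $h_P/4<h_{Q_{xy}}$, which would separate them by (2.3). It follows that $u_i<1$, and that these cubes contribute at most $1/2$ to $Ug(Q_i)\ge1/\delta$.

The cubes $P\supseteq Q_i$ with $h_P>|x-y|$ therefore contribute at least $1/(2\delta)$. For each of them $|x-x_i|<22h_P$. So the ancestor $P'$ of $Q_{xy}$ with side $h_P$ satisfies $S^8g(P')\ge g(P)$. Also $h_{Q_{xy}}\ge h_{Q_i}/4$. Thus $(G,\,2\cdot4^\alpha S^8g)$ is admissible, which proves the claim.

By Lemma 4.4, $\sum u_iu_jZ_{ij}\lesssim\delta^{-2}m$. Lemma 2.3 with $\lambda=\delta^{-2}$ gives $\gtrsim m$ pairs with the required row sums, since $Z_{ii}=1$.

Finally, shift the grid at random, as in [14], by a uniform vector in a cube of dyadic side at least $16\max h_i$. Let $R_i\ni x_i$ have side in $[8h_i,16h_i)$. With probability at least $2^{-d}$, the point $x_i$ is at distance at least $2h_i$ from the complement of $R_i$. Some shift therefore boxes a fraction $2^{-d}$ of the pairs. ∎

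The entry $T_{ij}$ can far exceed $Z_{ij}$ when a short pair lies near an endpoint of a long pair. A diagonal rescaling repairs this.

**Lemma 4.6.** If $I$ is boxed and $\sum_{i,j\in I}Z_{ij}\le L\,\#I$ with $L\ge1$, then $\Gamma\gtrsim\#I/L$.

*Proof.* Put $\lambda=16^{-2\alpha}/6$. By Lemma 2.3, at the cost of a factor $\lesssim L$ in size, we may assume that
$$\sum_{j\ne i}Z_{ij}<\lambda\qquad(i\in I).$$
By the same lemma and (4.2), it suffices to find $I'\subseteq I$ and $t_i>0$ with

$$\#I'\gtrsim\#I,\qquad\sum_{i\ne j\in I'}T_{ij}\,t_j/t_i\lesssim\#I'. \tag{4.4}$$

In the forest of boxes, at least half of the nodes have at most one child. If $i$ has exactly one child, call it $i^+$. Since the family is spread,

$$\operatorname{dist}(\{x_i,y_i\},R_{i^+})>4h_{i^+}. \tag{4.5}$$

Such a node has *type $y$* if $\operatorname{dist}(y_i,R_{i^+})<h_i/10$, and *type $x$* if this holds for $x_i$. All other nodes with at most one child have *type $0$*. Split the types $x$ and $y$ by the parity of the depth. Let $I'$ be the largest of the five classes, so that $\#I'\ge\#I/10$.

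**Type $0$.** For distinct nodes of this type, $|x_i-y_j|\ge\max(h_i,h_j)/10$, whether their boxes are disjoint or nested. Hence

$$D_{ij}\le21|x_i-y_j|,\qquad T_{ij}\lesssim Z_{ij}, \tag{4.6}$$

and (4.4) holds with $t_i=1$.

**Type $y$.** By (4.5), $\operatorname{diam}R_{i^+}<16h_{i^+}<4h_i/10$. So $R_{i^+}$ lies within $h_i/2$ of $y_i$, and

$$R_{i^+}\text{ is at distance at least }h_i/2\text{ from }x_i\text{ and from the complement of }R_i. \tag{4.7}$$

Define a symmetric matrix $W$ on $I'$ by $W_{ii}=0$ and
$$W_{ij}=16^{2\alpha}(Z_{ij}+Z_{i^+j}+Z_{ij^+})\qquad(i\ne j).$$
By parity, the nodes $i^+$ lie outside $I'$, and they are distinct. The row sums of $W$ are therefore at most $3\cdot16^{2\alpha}\lambda=1/2$.

From now on, ancestors and parents refer to the forest formed by $I'$ alone, while $i^+$ keeps its meaning. Set
$$t_i=\prod_{a\text{ a strict ancestor of }i}(h_a/h_{a^+})^\alpha,\qquad w_i=h_i^\alpha t_i .$$
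When $a$ is $i$ or an ancestor of $i$, write $E_{ai}=w_i/w_a$. All factors in the product exceed one, so

$$E_{ai}\ge(h_i/h_a)^\alpha,\qquad\text{and}\qquad E_{ai}\ge(h_i/h_{a^+})^\alpha\ \text{ if }a\ne i. \tag{4.8}$$

If $a$ is the parent of $i$, then $R_i\subset R_{a^+}$, and
$$E_{ai}=(h_i/h_{a^+})^\alpha\le16^{2\alpha}Z_{a^+i}\le W_{ai}.$$
Thus $E_{ai}\le(W^k)_{ai}$ when $i$ is $k$ generations below $a$.

For $i\ne j$, we estimate
$$\Lambda_{ij}:=T_{ij}\frac{t_j}{t_i}=\frac{h_i^{2\alpha}}{|x_i-y_j|^{2\alpha}}\,\frac{w_j}{w_i}$$
in three cases.

- If $i$ is an ancestor of $j$, then (4.7) gives $\Lambda_{ij}\lesssim E_{ij}$.
- If $j$ is an ancestor of $i$, then (4.5) and (4.8) give $\Lambda_{ij}\le E_{ji}^2/E_{ji}=E_{ji}$.
- Otherwise $i$ and $j$ are equal to, or descend from, distinct nodes $a$ and $b$ that are siblings or both roots. The boxes $R_a,R_b$ are disjoint. By (4.7) and the definition of a boxed family, $|x_i-y_j|\ge\max(h_a,h_b)/2$. Hence $|x_i-y_j|\gtrsim D_{ab}$. Since $t_a=t_b$, (4.8) gives
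$$\Lambda_{ij}\lesssim\frac{h_a^{2\alpha}E_{ai}^2}{D_{ab}^{2\alpha}}\cdot\frac{h_b^\alpha E_{bj}}{h_a^\alpha E_{ai}}=E_{ai}Z_{ab}E_{bj}.$$

In each case $\Lambda_{ij}\lesssim\sum_{k\ge1}(W^k)_{ij}$. The row sums of this series are at most one, which proves (4.4).

**Type $x$.** Exchanging sources and targets transposes $T$. Apply the preceding case and replace each $t_i$ by $1/t_i$. ∎

### 4.3 Subdivision into Small Clusters

**Lemma 4.7.** For any $N$ distinct points and any integer $m\ge2$, there is a family $G$ of at most $N/m$ cubes that separates all but $O(mN)$ pairs of these points.

*Proof.* While some cube contains at least $m$ unassigned points, choose a minimal such cube, add it to $G$, and assign these points to it. By minimality it receives fewer than $2^dm$ points. Assign the leftover points to $\mathbb R^d$. They also number fewer than $2^dm$, because $2^d$ large cubes cover all the points. Each point $z$ is assigned to the smallest member $Q(z)$ of $G\cup\{\mathbb R^d\}$ containing it.

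Suppose $z,z'$ are not separated, and $Q(z)$ is no larger than $Q(z')$. If $Q(z)=\mathbb R^d$, then $Q(z')=\mathbb R^d$. Otherwise $z'$ lies in one of the $3^d$ cubes $P$ of side $h_{Q(z)}$ that make up $3Q(z)$, and $Q(z')$ is the smallest member containing $P$. Given $z$, there are thus at most $6^dm$ choices of $z'$. ∎

## 5 Proof of Theorems

### 5.1 Rank for Arbitrary Particles

**Proof of Theorem 3.1.**

*Step 1: the upper bound in (1).* Let $(G,g)$ be admissible. Let $B$ consist of the cubes $Q_{xy}$ of the pairs not separated by $G$.

By (2.3), the unseparated pairs with $Q_{xy}=Q$ form a product $X_Q\times Y_Q$. Its factors consist of those points of $X\cap Q$ and of $Y\cap(3\hat Q\setminus3Q)$ that lie in no member of $G$ of side at most $h_Q$. Take $\phi_Q,\psi_Q$ from Lemma 2.1, and set them to zero outside $X_Q,Y_Q$. Then

$$K^G(x,y)+\sum_{Q\in B}\phi_Q(x)^T\psi_Q(y) \tag{5.1}$$

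approximates every entry of $K$ with relative error at most $\delta/2$.

Let $B^*$ consist of all neighbors of members of $B$. By (4.1), $U(\delta Sg)\ge1$ on $B^*$. Lemma 4.3 gives an exceptional set $B_0^*$. Let $B_0$ consist of the members of $B$ with a neighbor in $B_0^*$, and put $B_1=B\setminus B_0$. Then $\#B_0\lesssim\|g\|^2$.

Put $f=US^2g$. If $Q\in B_1$ and $z\in7Q$, the neighbor $Q'$ of $Q$ containing $z$ lies in $B^*\setminus B_0^*$, and $f(Q)\ge USg(Q')$. Each $Q'$ arises from at most $7^d$ cubes $Q$. Therefore

$$\sum_{Q\in B_1,\ z\in7Q}f(Q)^{-1/2}\lesssim\sqrt\delta\qquad\text{for every }z. \tag{5.2}$$

Apply Lemma 4.2 to $B_1$ and $S^2g$. In (5.1), replace the sum over $B_1$ by
$$\Big(\sum_{Q\in B_1}v_Q\otimes\phi_Q(x)\Big)^T\Big(\sum_{Q'\in B_1}v_{Q'}\otimes\psi_{Q'}(y)\Big).$$
The resulting matrix has rank $\lesssim p(\#G+\eta^{-2}\|g\|^2)$.

The terms with $Q=Q'$ reproduce the replaced sum. A nonzero term with $Q\ne Q'$ has $x\in Q$ and $y\in7Q'$, so $|x-y|\le4\operatorname{diam}(Q\cup Q')$. By Lemmas 2.1 and 4.2, its modulus is
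$$\lesssim\eta\,|x-y|^{-\alpha}f(Q)^{-1/2}f(Q')^{-1/2}.$$
By (5.2), these terms total $\lesssim\eta\delta|K(x,y)|$. A small $\eta$, depending only on $d,\alpha,A$, makes this at most $\frac\delta2|K(x,y)|$. Hence $\rho_\delta\lesssim\ell^d\mathcal C_\delta$.

*Step 2: assertion (2).* Let $\tilde K$ attain $\rho_\delta$, and take a dominant family of size $\Gamma$. Put
$$M_{ij}=(h_ih_j)^{\alpha/2}(t_j/t_i)^{1/2}\tilde K(x_i,y_j).$$
Then $|M_{ii}|\ge1/(2A)$, and (4.2) gives $\|M\|_F^2\le2(3A/2)^2\Gamma$. Lemma 2.2 yields $\rho_\delta\ge\Gamma/(18A^4)$.

Lemma 4.5 with $\delta=1$, followed by Lemma 4.6, gives $\mathcal C_1\lesssim\Gamma$. Together with Step 1,
$$\mathcal C_1\lesssim\Gamma\lesssim\rho_\delta\lesssim\ell^d\mathcal C_\delta\le\delta^{-2}\ell^d\mathcal C_1 .$$
Taking $\delta=1/2$ shows that $\Gamma\asymp\mathcal C_1$, and (2) follows.

*Step 3: the lower bound in (1).* Take $I$ from Lemma 4.5. Let $k=\lceil\ell/\alpha\rceil$, so that $q^k\le\delta$. Let $N$ be the number of leaves in the forest of boxes.

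**Case $N\le\#I/(2k)$.** Split the forest into $N$ chains and delete the $k$ largest boxes of each, or the whole chain if it is shorter. The remaining family $I'$ has at least $\#I/2$ members.

Let $\xi_i$ be the vectors of Lemma 4.4 for the boxes $R_i$. For $i\in I'$, write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is the restriction to the span of its chain. Disjointness of the spans and Young's inequality give $\|\sum_{I'}\xi_i'\|^2\lesssim\#I$.

Let $\sigma(i)$ be the node $k$ steps above $i$ in its chain. The map $\sigma$ is injective, and $\xi_i''\le q^k\xi_{\sigma(i)}$. Hence
$$\Big\|\sum_{i\in I'}\xi_i''\Big\|^2\le\delta^2\Big\|\sum_{i\in I}\xi_i\Big\|^2\lesssim\#I .$$
Lemmas 4.4 and 4.6, with Step 2, now give $\rho_\delta\gtrsim\Gamma\gtrsim\#I\gtrsim\mathcal C_\delta$.

**Case $N>\#I/(2k)$.** Keep only the $N$ leaves. Their boxes are disjoint, so (4.6) holds. Put $s=1+d/\alpha$. We have

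$$\sum_jZ_{ij}^s\lesssim1\qquad\text{for all }i. \tag{5.3}$$

Indeed, consider the boxes of side $2^th_{R_i}$, $t\in\mathbb Z$, and group them by grid cells of side $\max(1,2^t)h_{R_i}$. A cell contains at most $2^{d|t|}$ of them. If its offset from the cell containing $R_i$ is $\nu\in\mathbb Z^d$, each of them has
$$Z_{ij}^s\lesssim2^{-(\alpha+d)|t|}(1+|\nu|)^{-2(\alpha+d)}.$$
Summing over $\nu$ and $t$ gives (5.3).

Apply Lemma 4.7 to the $2N$ endpoints, with $m\ge4$, and set
$$M_{ij}=(h_ih_j)^{\alpha/2}(\tilde K-K^G)(x_i,y_j).$$
Then $\operatorname{rank}M\le\rho_\delta+4pN/m$. On separated pairs, $|M_{ij}|^2\lesssim\delta^2Z_{ij}$, and these terms total $\lesssim N$. On the other $O(mN)$ pairs, $|M_{ij}|^2\lesssim Z_{ij}$. Hölder's inequality and (5.3) give
$$\|M\|_F^2\lesssim N+N^{1/s}(mN)^{1-1/s}\lesssim Nm^{1-1/s}.$$

A cube separating $(x_i,y_i)$ has side less than $h_i$. As the family is spread, no cube separates two of its members. Since $\#G\le N/2$, at least $N/2$ diagonal entries of $M$ have modulus at least $1/(2A)$. By Lemma 2.2, for some $c=c(d,\alpha,A)>0$,
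$$\rho_\delta\ge\frac Nm\,(c\,m^{1/s}-4p).$$
Choose $m=\max(4,\lceil(8p/c)^s\rceil)$. Then
$$\rho_\delta\gtrsim Np^{-d/\alpha}\gtrsim\ell^{-1-d^2/\alpha}\,\mathcal C_\delta .\qquad∎$$

### 5.2 Optimality of Far-Field Subdivision

**Proof of Theorem 3.2.** (1) Let $B$ be the set of all cubes $Q_{xy}$. In a $d'$-interaction, the distance from $x$ to the common face is at most $|x-y|$. By (2.2), each $Q\in B$ is within $4h_Q$ of that face. Thus a cube $P$ contains $\lesssim2^{td'}$ members of $B$ of side $2^{-t}h_P$. For a general configuration, this holds with $d$ in place of $d'$.

Minkowski's inequality gives
$$\Big(\sum_{Q\in B}Ug(Q)^2\Big)^{1/2}\lesssim\sum_{t\ge0}2^{t(d'/2-\alpha)}\|g\|\lesssim\|g\| .$$
If $(G,g)$ is admissible for $\delta=1$, add to $G$ the $\lesssim\|g\|^2$ members of $B$ with $Ug\ge1$. The enlarged family separates every pair. Hence $\tau\lesssim\mathcal C_1$, and Theorem 3.1 gives both bounds.

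(2) If an admissible $(G,g)$ leaves some pair unseparated, Cauchy–Schwarz gives $\|g\|^2\ge(1-q^2)\delta^{-2}\ge\tau$. Otherwise $\#G\ge\tau$. ∎

### 5.3 Expected Rank Growth

**Proof of Theorem 3.3.** By Theorem 3.1(2), it suffices to bound $\mathcal C_1$ from above and $\Gamma$ from below. For an integer $J\ge0$, put
$$\Sigma_J=\sum_{k=0}^J2^{k(d'-2\alpha)},\qquad V_J=\begin{cases}J+1,&d'=0,\\ 2^{Jd'}/\Sigma_J,&d'\ge1.\end{cases}$$

For the grid, choose $J$ with $2N\le2^J<4N$. For random particles, choose the least $J$ such that $\theta:=n^22^{-2dJ}$ satisfies $\theta\Sigma_J\le1$. Minimality gives $\theta\Sigma_J\asymp1$.

The sum $\Sigma_J$ has order $1$, $J+1$ or $2^{J(d'-2\alpha)}$, according as $d'$ is less than, equal to or greater than $2\alpha$. In the random model, $2^J$ accordingly has order
$$n^{1/d},\qquad(n^2\log n)^{1/(2d)},\qquad n^{2/(2d-d'+2\alpha)}.$$
Substitution shows that, in both models, $V_J$ has the order listed in the theorem.

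*Upper bound.* Let $\mathcal D_k$ consist of the cubes of side $2^{-k}$ in $[0,1)^{d'}\times[-1,0)^{d-d'}$ within distance $4\cdot2^{-k}$ of the common face. Then $\#\mathcal D_k\lesssim2^{kd'}$, and for $k\ge1$ the parent of a member of $\mathcal D_k$ belongs to $\mathcal D_{k-1}$. Every $Q_{xy}$ belongs to some $\mathcal D_k$ with $k\ge0$.

Pairs with $k>J$ have $|x-y|<2^{1-J}$. Put their cubes $Q_{xy}$ into $G$. On the grid there are no such pairs. In the random model their expected number is
$$\lesssim n^22^{-J(2d-d')}=\theta\,2^{Jd'}\lesssim V_J .$$

The pairs with $k\le J$ are handled at cost $\lesssim V_J$ as follows.

- If $d'<2\alpha$, add $\mathcal D_0,\dots,\mathcal D_J$ to $G$.
- If $d'>2\alpha$, let $g=2^{J\alpha}$ on the single cube of $\mathcal D_0$, and $g=0$ elsewhere.
- If $d'=2\alpha$, let $g=C2^{(J-k)\alpha}/(J+1)$ on $\mathcal D_k$ for $0\le k\le J$, and $g=0$ elsewhere.

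In the last case $\|g\|^2\lesssim2^{Jd'}/(J+1)$, and on $\mathcal D_k$,
$$Ug=C\,2^{(J-k)\alpha}\,\frac{k+1}{J+1}\ge C\,\frac{2^{(J-k)\alpha}}{J-k+1}\ge1$$
for a suitable $C=C(\alpha)$.

*Lower bound for $d'\ge1$.* On the grid, take the $N^{d'}$ pairs at distance $1/N$ whose first $d'$ coordinates agree. Index them by lattice points $\nu$. Then $T_{\nu\mu}=|\nu-\mu|^{-2\alpha}$ for $\nu\ne\mu$, and the row sums are $\lesssim\Sigma_J$. Lemma 2.3 gives $\Gamma\gtrsim V_J$.

In the random model, put $h=2^{-J}$. For $\nu\in\{0,\dots,2^J-1\}^{d'}$, consider the two sets
$$h(\nu,-1,\dots,-1)+h[\tfrac14,\tfrac34]^d,\qquad h(\nu,0,\dots,0)+h[\tfrac14,\tfrac34]^d .$$
Call $\nu$ *occupied* if both contain a particle, and in that case select one particle from each. Since $nh^d=\sqrt\theta\le1$, an index is occupied with probability $\asymp\theta$. Two distinct indices are both occupied with probability at most $\theta^2$.

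Again $T_{\nu\mu}\lesssim|\nu-\mu|^{-2\alpha}$. Apply Lemma 2.3 to the occupied indices, with $\lambda=1$ and a constant weight $u$. Taking expectations gives
$$\mathbb E\Gamma\ge2^{Jd'}\theta\,(cu-Cu^2\theta\Sigma_J)$$
with positive constants $c,C$. For a small constant $u$, this is $\gtrsim V_J$.

*Lower bound for $d'=0$.* For $1\le k\le(\log_2n)/d$, consider the two sets $\pm[2^{-k},2^{1-k})^d$. On the grid both contain a particle. In the random model this happens with probability at least $(1-e^{-1})^2$. Selecting one pair for each such $k$ gives $T_{kl}\lesssim2^{-\alpha|k-l|}$. Lemma 2.3, together with $\Gamma\ge1$, gives the lower bound of order $\log n$ in both models. ∎

**Remark 5.1.** The gain at $d'=2\alpha$ was suggested by the Ivašev-Musatov theorem (see [12]), which produces singular measures whose Fourier coefficients only just fail to be square summable. The proof above does not use that theorem.

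### 5.4 Variance and Concentration

**Proof of Theorem 3.4.** We use the standard argument for configuration functions [6, 15]. A strictly diagonally dominant matrix is nonsingular, so the pairs in a dominant family have distinct endpoints. Every subfamily of a dominant family is dominant.

Let $\Gamma_k$ be the dominance number after the $k$th particle is deleted, with value zero if no pair remains. Then $0\le\Gamma-\Gamma_k\le1$. The difference vanishes unless the particle is one of the $2\Gamma$ endpoints of a fixed largest dominant family. The Efron–Stein inequality [6, Theorem 3.1] gives
$$\operatorname{Var}\Gamma\le\sum_k\mathbb E(\Gamma-\Gamma_k)^2\le2\,\mathbb E\Gamma .$$
By Chebyshev's inequality, $|\Gamma-\mathbb E\Gamma|\le\frac12\mathbb E\Gamma$ with probability at least $1-8/\mathbb E\Gamma$. Theorem 3.1(2) completes the proof. ∎

## 6 Conclusion

For kernels satisfying (2.1), the componentwise rank of any particle configuration is determined by a dyadic capacity, up to constants and powers of $\log(2/\delta)$. At fixed tolerance it is also comparable to the size of a largest dominant family. For neighboring hypercubes with $2\alpha>d'$, choosing the far-field cubes well is all that is needed. For $2\alpha\le d'$, expansions can share coordinates, and the rank at fixed tolerance falls below $n^{d'/d}$ in both standard models. In that range, unusually close pairs make random particles more expensive than a grid.

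We have not tried to optimize the powers of $\log(2/\delta)$, and we do not claim that the construction gives a practical speedup. Theorem 3.4 bounds the variance of the comparable quantity $\Gamma$. A corresponding bound for the variance of $\rho_\delta$ itself is not proved here.

## References

1. D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.
2. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).
3. N. Alon, T. Lee, A. Shraibman and S. Vempala, The approximate rank of a matrix and its algorithmic applications, *Proc. STOC*, 2013.
4. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, arXiv:1609.09494.
5. I. Benjamini and Y. Peres, Random walks on a tree and capacity in the interval, *Ann. Inst. H. Poincaré Probab. Statist.* 28 (1992).
6. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
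7. S. Budzinskiy, When big data actually are low-rank, or entrywise approximation of certain function-generated matrices, arXiv:2407.03250.
8. R. A. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* 23 (2007).
9. L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, *J. Comput. Phys.* 73 (1987).
10. W. Hackbusch, B. N. Khoromskij and R. Kriemann, Hierarchical matrices based on a weak admissibility criterion, *Computing* 73 (2004).
11. R. Khan, V. A. Kandappan and S. Ambikasaran, HODLR$d$D: A new black-box fast algorithm for $N$-body problems in $d$-dimensions with guaranteed error bounds, arXiv:2209.05819.
12. T. W. Körner, On the theorem of Ivašev-Musatov I, *Ann. Inst. Fourier* 27 (1977).
13. J. E. Moussa, Minimax separation of the Cauchy kernel, arXiv:1909.06911.
14. F. Nazarov, S. Treil and A. Volberg, The $Tb$-theorem on non-homogeneous spaces, *Acta Math.* 190 (2003).
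15. M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* 81 (1995).
16. S. Singh and S. Ambikasaran, Rank of matrices arising out of singular kernel functions, arXiv:2510.14920.
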